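# State Estimation with Secrecy over General Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the state of an unstable linear Gaussian plant to a user, and an eavesdropper listens. For packet-dropping links, Tsiamis, Gatsis and Pappas showed that random withholding keeps the user's expected error bounded and makes the eavesdropper's diverge exactly when the user has the higher reception rate. We extend this characterization to arbitrary memoryless channels and arbitrary causal mechanisms. There is no feedback and no pre-shared secret, but we allow a public random seed, which the eavesdropper also knows. We assume that, without a secrecy requirement, the user could track a slightly more unstable plant. Then secrecy is achievable if and only if the eavesdropper's channel is not less noisy than the user's. For finite alphabets, this means that any positive secrecy capacity suffices. In that case, the realized error of every estimator of the eavesdropper can be made to grow exponentially, almost surely, in every unstable direction. For sufficiently mild instability, it grows at the open-loop rate, which is optimal.

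## 1. Introduction

A wireless sensor cannot choose who hears it, so its reports may reveal the state of a physical process to an unauthorized receiver. Encryption prevents this when keys are available; see Hu et al. (2026) for a recent design. Without keys, one can exploit the difference between the two receivers' channels (Wyner, 1975). For finite alphabets, messages can be sent secretly at a positive rate exactly when the eavesdropper's channel is not *less noisy* than the user's (Csiszár and Körner, 1978).

Tsiamis et al. (2017) proposed a control-theoretic goal, *perfect expected secrecy*: a bounded expected error for the user and a divergent one for the eavesdropper. In their model, real-valued packets reach the two receivers with probabilities $p_1$ and $p_2$. Assuming that the user can track the plant, they proved that random withholding achieves this goal if and only if $p_1>p_2$. They left general mechanisms and general channels for future work. They also observed that the eavesdropper's realized error becomes small infinitely often.

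Later work on packet-dropping links used acknowledgments to weaken the condition (Leong et al., 2019) and to obtain almost sure divergence (Tsiamis et al., 2020). Other work used a pre-arranged secret schedule (Kennedy et al., 2024) or treated Markov drops (Impicciatore et al., 2022). For Gaussian channels, Li et al. (2011) studied an entropy criterion.

The closest result for general channels is that of Wiese et al. (2019), who consider scalar plants and nonstochastic channels. They show that a zero-error secrecy capacity above the logarithm of the pole is sufficient, and they prove a converse when the user's channel is injective. In their setting, the secrecy capacity is either zero or the full zero-error capacity of the user's channel. On a stochastic channel, it can be positive and still far too small to carry the state.

In this paper, we show that on stochastic memoryless channels the control-theoretic and information-theoretic conditions coincide. Section 2 gives the model, which allows public randomness, and our assumption that the user can track the plant with some margin. Section 3 proves that secrecy is then achievable exactly when the eavesdropper's channel is not less noisy (Theorem 1). The converse covers every mechanism and needs no margin. The direct part gives almost sure exponential growth of the eavesdropper's realized error.

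Section 4 attains the open-loop growth rate for mildly unstable plants. Section 5 recovers the condition $p_1>p_2$ and treats noisy packets. There, an arbitrarily small advantage in noise level compensates for any disadvantage in reception rate, as long as the user can track the plant. Section 6 concludes.

## 2. Problem Formulation

The plant is

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$

with $x(k)\in\mathbb R^n$. The variables $x(0),w(k),v(k)$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0,Q,R\succ0$. The pair $(A,C)$ is detectable, and the spectral radius $\rho$ of $A$ exceeds one.

In slot $k$, the sensor sends $u(k)$. The user ($i=1$) and the eavesdropper ($i=2$) receive

$$\hat y_i(k)\sim W_i(\,\cdot\mid u(k)).\tag{2}$$

The alphabets are arbitrary standard Borel spaces. The channel noise is independent over time and independent of everything else.

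A *mechanism* chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$, private randomness, and a seed $S$. The seed is independent of the plant and the channel noise. All three parties know the seed, the model and the mechanism. There is no feedback. We write

$$\mathcal F_i(k)=\sigma\big(S,\hat y_i(0),\dots,\hat y_i(k)\big),\qquad P_i(k)=\operatorname{Cov}\big(x(k)\mid\mathcal F_i(k-1)\big).$$

**Definition 1 (Perfect Expected Secrecy; Tsiamis et al., 2017).** A mechanism achieves perfect expected secrecy if, for every $\Sigma_0\succ0$, we have $\operatorname{tr}\mathbb EP_2(k)\to\infty$ and

$$\sup_k\operatorname{tr}\mathbb EP_1(k)<\infty.\tag{3}$$

We will achieve a stronger property. For $h\in\mathbb R^n$, let $\lambda(h)=\lim_k|h^\top A^k|^{1/k}$ be the open-loop growth rate in direction $h$.

**Definition 2 (Exponential Secrecy).** A mechanism achieves exponential secrecy of order $\beta>0$ if the following holds for every $\Sigma_0\succ0$. The user's error satisfies (3). For every $h$ with $\lambda(h)>1$ and every sequence of $\mathcal F_2(k)$-measurable estimates $\zeta(k)$, almost surely

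$$\liminf_k|h^\top x(k)-\zeta(k)|^{1/k}\ge\lambda(h)^\beta,\qquad \liminf_k\big(h^\top P_2(k)h\big)^{1/k}\ge\lambda(h)^{2\beta}.\tag{4}$$

Some $h$ has $\lambda(h)=\rho$, so exponential secrecy implies perfect expected secrecy by Fatou's lemma.

We next describe what the user's channel can do when secrecy is ignored. Call a matrix $F$ *trackable* if (3) can be achieved over $W_1$ for the plant $\xi(k+1)=F\xi(k)+\omega(k)$ by a sensor that observes $\xi$ itself. Here $\omega$ is white $\mathcal N(0,Q)$ noise, and $\xi(0)$ is zero-mean Gaussian with some positive definite covariance. The *critical gain* is

$$g_c=\sup\{g>0:\ gA\text{ is trackable}\}.$$

**Assumption 1.** $g_c>1$.

**Remark 1.** Assumption 1 does not involve the eavesdropper, and it is nearly necessary. A sensor that observes $x$ can simulate $y$, so (3) implies $g_c\ge1$. Replacing $A$ by $tA$ divides $g_c$ by $t$, so the borderline $g_c=1$ occurs for at most one $t>0$. In the packet model of Tsiamis et al. (2017), their assumption implies ours, and the seed can be removed (Section 5).

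Finally, $W_2$ is *less noisy* than $W_1$ (Körner and Marton, 1977) if, in a single slot,

$$I(V;\hat y_2)\ge I(V;\hat y_1)\tag{5}$$

for every joint law of a binary variable $V$ and the input $u$, where $V\to u\to\hat y_i$ is a Markov chain. For finite alphabets, restricting $V$ to be binary does not change the usual definition (van Dijk, 1997).

## 3. Perfect Expected Secrecy

**Theorem 1 (Conditions for Secrecy).** *Consider system (1) and channels (2), with mechanisms that may use a public seed.*

*(a) If $W_2$ is less noisy than $W_1$, then $\mathbb EP_2(k)\preceq\mathbb EP_1(k)$ for every mechanism and every $k$.*

*(b) If $W_2$ is not less noisy than $W_1$ and Assumption 1 holds, then some mechanism achieves exponential secrecy of some order $\beta>0$.*

*Hence, under Assumption 1, perfect expected secrecy is achievable if and only if $W_2$ is not less noisy than $W_1$.*

The condition does not compare the size of the user's advantage with the instability of the plant. The eavesdropper may even have the channel of larger capacity.

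The rest of this section proves the theorem. The lemmas are proved in the Appendix. Throughout, $c$ denotes a finite constant that may change from line to line and does not depend on time indices.

**Lemma 2.** *Let $W_2$ be less noisy than $W_1$. Let $X$ be a square-integrable real variable, jointly distributed with inputs $u(0),\dots,u(k-1)$, all independent of the channel noise. If $Y_i$ is the output sequence of $W_i$, then*

$$\mathbb E\operatorname{Var}(X\mid Y_2)\le\mathbb E\operatorname{Var}(X\mid Y_1).$$

Part (a) follows by conditioning on $S$ and taking $X=h^\top x(k)$ for arbitrary $h$.

For part (b), the sensor adds small secret disturbances, called keys, to a copy of the plant. It reports this copy without further protection. The dynamics amplify each key, so a receiver that lacks one has a large error.

The same amplification threatens the user, who must know a key of age $d$ with error probability of order $\rho^{-2d}$. A weak wiretap code cannot sustain this reliability. We therefore deliver each key twice: first secretly, and later openly, once a newer key has taken over.

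### 3.1 Three codes

The first code delivers the keys secretly.

**Lemma 3.** *Suppose that $W_2$ is not less noisy than $W_1$. There is $\kappa>0$, depending only on the channels, with the following property. For all large $T$, a uniform message with at most $e^{\kappa T}$ values can be sent in $T$ slots, using private randomness, so that:*

- *the user's error probability is at most $e^{-\kappa T}$;*
- *replacing the eavesdropper's outputs by an independent sample from a fixed law changes their joint law with the message by at most $e^{-\kappa T}$ in total variation.*

The second code carries open data. Fix $\eta>0$. By rescaling a real Jordan basis, we may assume that $A=\operatorname{diag}(A_0,A_1,A_2,\dots)$, where $A_0$ may be absent and $\|A_0\|<1$. For $l\ge1$, the block $A_l$ has size $n_l$, eigenvalues of modulus $r_l\ge1$, and singular values in $[r_le^{-\eta},r_le^{\eta}]$. We take $r_1=\rho$. Neither definition of secrecy depends on the basis.

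Group the slots into frames of length $N$, with frame $j$ starting at time $jN$. Each frame has *data slots* and *key slots*. Put

$$K_l=\lceil(r_le^{4\eta})^N\rceil.$$

At the start of frame $j$, an encoder accepts a symbol $m_l(j)\in\{1,\dots,K_l\}^{n_l}$ for each $l\ge1$ and fills the data slots. Its randomness, public or private, is independent of the symbols. After $j$ frames, the user estimates all past symbols. Let $D_l(j)$ be the least $d\ge0$ such that the estimates of $m_l(i)$ are correct for all $i<j-d$. We call this scheme an *anytime code* if

$$\mathbb P\big(D_l(j)\ge d\big)\le cK_l^{-2d}\tag{6}$$

for all $l,j,d$, uniformly over fixed symbol sequences.

**Lemma 4.** *If $e^{6\eta}A$ is trackable, then for all large $N$ there is an anytime code with $N-1$ data slots per frame.*

The third code turns a trajectory into symbols.

**Lemma 5.** *Let $\chi(k+1)=A\chi(k)+\nu(k)$ with $\chi(0)=0$, where the sensor knows $\chi(k)$ at time $k$. Suppose that*

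$$\mathbb E\exp\Big(\sum_{k\in I}|\nu(k)|\Big)\le ce^{b|I|}\tag{7}$$

*for every finite interval $I$. Take an anytime code with $N\ge N_0(A,\eta,b)$. Its symbols can be chosen causally so that the user predicts $\chi(k)$ from $\mathcal F_1(k-1)$ with bounded mean square error, while each $m_1(j)$ also carries one side bit. Here $\chi$ and the side bits are assumed jointly independent of the code's randomness and the channel noise.*

### 3.2 The mechanism

Choose times $1\le t_1<t_2<\cdots$ and put $M_i=t_i^4$. The sensor privately draws independent keys $B_i$, uniform on $\{0,1/M_i,\dots,1-1/M_i\}^n$. Define

$$z(k)=\sum_{t_i\le k}A^{k-t_i}B_i,\qquad \tilde x=x+z,\qquad \tilde y=y+Cz.\tag{8}$$

The pair $(\tilde x,\tilde y)$ obeys (1) with a modified process noise $\tilde w$. This noise equals $w$, except that $\tilde w(t_i-1)=w(t_i-1)+B_i$.

Choose $G$ such that $A-GC$ has spectral radius below one. The sensor runs the observer

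$$\chi(k+1)=A\chi(k)+\nu(k),\qquad \nu(k)=G\big(\tilde y(k)-C\chi(k)\big),\qquad\chi(0)=0.$$

It sends $\chi$ in the data slots by Lemma 5, with side bits that are functions of the keys. It sends groups of keys in the key slots by Lemma 3, using fresh private randomness for each codeword.

We check (7). The observer error $e=\tilde x-\chi$ satisfies

$$e(k+1)=(A-GC)e(k)+\tilde w(k)-Gv(k),$$

so its second moment is bounded. Also, $\nu=G(Ce+v)$. Put $X_t=1+|w(t)|+|v(t)|$. Summing geometric series gives

$$\sum_{k\in I}|\nu(k)|\le c_0|x(0)|+\sum_ta_tX_t,\qquad 0\le a_t\le c_0,\qquad\sum_ta_t\le c_0|I|,$$

with deterministic $a_t$ and $c_0=c_0(A,C,G)$. The $X_t$ are i.i.d., and $\mathbb Ee^{a_tX_t}\le(\mathbb Ee^{c_0X_0})^{a_t/c_0}$ by Jensen's inequality. Thus (7) holds with $b=\log\mathbb Ee^{c_0X_0}$. This value does not depend on $\Sigma_0$, on $N$, or on the times $t_i$.

The next lemma shows that one sufficiently old hidden key is enough.

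**Lemma 6.** *Suppose that for every large $k$ there is an index $i=i(k)$ with $\sqrt k\le t_i\le k$ such that:*

1. *no side bit of a frame begun by time $k$ depends on $B_i$;*
2. *the lengths $T$ of the wiretap codewords that carry $B_i$ satisfy $\sum e^{-\kappa T}=O(k^{-2})$;*
3. *$\liminf_k(k-t_{i(k)})/k\ge\beta>0$.*

*Then (4) holds.*

### 3.3 Proof of Theorem 1(b)

By Assumption 1, $e^{6\eta}A$ is trackable for some $\eta>0$. Fix $N$ large enough for Lemmas 4 and 5, with one key slot per frame. Put

$$\kappa'=\frac{\kappa}{8N},\qquad\bar\rho=\rho e^{2\eta},\qquad\alpha=\frac{\kappa'}{2\log\bar\rho}.$$

Then choose a power of two $J$ so large that

$$(\rho e^{4\eta})^{1-7/(\alpha J)}\ge\bar\rho.\tag{9}$$

*Schedule.* Call $[2^p,2^{p+1})$ epoch $p$. Let the times $t_i$ be the numbers $2^p(1+a/J)$, for integers $0\le a<J$ and $p\ge p_0$, where $p_0$ is large. They satisfy

$$1+\frac1{2J}\le\frac{t_{i+1}}{t_i}\le1+\frac1J,\qquad t_{i+3}-t_i\le\frac{7t_i}{J}.\tag{10}$$

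The $J$ keys of epoch $p$ form one message of $O(p)$ bits. It is sent by Lemma 3 in the key slots of epoch $p-1$. There are at least $2^{p-2}/N$ such slots, so the message fits when $p_0$ is large. Both bounds of Lemma 3 are then at most $e^{-\kappa't_i}$, for every $t_i$ in epoch $p$. Sending the keys jointly is what makes $\kappa'$ independent of $J$.

The key $B_i$ is sent again in the side bits of the frames contained in $[t_{i+2},t_{i+3})$. It has $O(\log t_i)$ bits, so it also fits when $p_0$ is large.

*The user.* For $t_i\le k\le(1+\alpha)t_i$, the user takes the wiretap estimate of $B_i$. This estimate is wrong with probability at most

$$e^{-\kappa't_i}=\bar\rho^{-2\alpha t_i}\le\bar\rho^{-2(k-t_i)}.$$

For $k>(1+\alpha)t_i$, the user reads $B_i$ from the currently decoded side bits. By (9) and (10),

$$k-t_{i+3}\ge\Big(1-\frac7{\alpha J}\Big)(k-t_i)>0.$$

An error requires $D_1(\lfloor k/N\rfloor)\ge(k-t_{i+3})/N$. By (6) and (9), its probability is at most

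$$c(\rho e^{4\eta})^{-2(k-t_{i+3})}\le c\bar\rho^{-2(k-t_i)}.$$

All key estimates are taken in $[0,1]^n$. Substituting them in (8) gives $\hat z(k)$. By Minkowski's inequality,

$$\big(\mathbb E|z(k)-\hat z(k)|^2\big)^{1/2}\le c\sum_{t_i\le k}(\rho e^\eta)^{k-t_i}\bar\rho^{-(k-t_i)}\le\frac{c}{1-e^{-\eta}}.$$

Let $\hat\chi$ be the predictor of Lemma 5. Since $x=e+\chi-z$, the predictor $\hat\chi-\hat z$ has bounded mean square error. This proves (3).

*The eavesdropper.* Given a large $k$, choose $i$ with $t_{i+1}\le k<t_{i+2}$. The key $B_i$ has not yet entered the side bits, and only one wiretap codeword carries it. By (10), $t_i\ge k/4$ and $k-t_i\ge k/(2J+1)$. Lemma 6 now gives (4) with $\beta=1/(2J+1)$. ∎

**Remark 2.** Several ingredients come from earlier work. Lemma 2 is an estimation form of the $\chi^2$ characterization of the less noisy order (Makur and Polyanskiy, 2018), combined with tensorization (see Polyanskiy and Wu, 2017). Lemma 3 is a standard wiretap bound (see Hayashi, 2006). Lemmas 4 and 5 are vector versions, with room for key slots and side bits, of the reductions between tracking and anytime coding of Sahai and Mitter (2006). Both Wiese et al. (2019) and Tsiamis et al. (2020) use instability to amplify a small secret. The new step is the schedule of temporary keys, which makes an arbitrarily weak wiretap code sufficient.

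**Remark 3.** It is enough to know that $W_2$ belongs to a finite list of channels, none of which is less noisy than $W_1$. Split each wiretap message into uniform additive shares, one per candidate. Send each share in its own sub-block, with the code for that candidate. Each candidate's own share is hidden from it, and the other shares are jointly independent of the message. Lemma 3 then holds for the whole list with a smaller $\kappa$, and no other step involves $W_2$.

## 4. Secrecy at the open-loop rate

The order $\beta$ cannot exceed one. Indeed, when $\lambda(h)>1$, Markov's inequality and the Borel–Cantelli lemma give $\limsup_k|h^\top x(k)|^{1/k}\le\lambda(h)$ almost surely. So the estimate $\zeta=0$ already has order at most one. For mildly unstable plants, we can prevent the eavesdropper from doing better than this.

**Theorem 7.** *Suppose that $W_2$ is not less noisy than $W_1$. There is $\rho_0>1$, depending only on the channels and on $n$, such that every system (1) with $1<\rho<\rho_0$ admits a mechanism, with a public seed, that achieves exponential secrecy of order one.*

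**Proof.** Take $(V,u)$ violating (5). Drawing $u$ from its conditional law given $V$ gives the user a binary-input channel. Since $I(V;\hat y_1)>0$, its Bhattacharyya coefficient $\vartheta$ is below one. Put $\mu=(1+\vartheta)/2$. Choose $0<\eta<\kappa/32$ with $e^{6\eta(n+2)}\le\mu^{-1/2}$, and set $\rho_0=e^\eta$.

Take $N$ large and even. Use the even slots for data and the odd slots for keys. The data slots carry a random tree code: the seed assigns $N/2$ independent fair bits to each finite string of symbol tuples, and each frame sends the bits of the current string. The user decodes by maximum likelihood.

After $j$ frames, at most $K_1^{nd}$ strings first differ from the true one in frame $j-d$. By the Bhattacharyya bound, each is at least as likely as the true string with probability at most $\mu^{dN/2}$. For large $N$ we have $K_1\le e^{6\eta N}$, and hence

$$K_1^{nd}\mu^{dN/2}\le K_1^{-2d}\le K_l^{-2d}.$$

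Summing over depths gives (6).

Use the mechanism of Section 3.2 with constant side bits and one key at each time $2^p$, $p\ge p_0$. In the $2^{p-2}$ key slots of epoch $p-1$, send all keys with $t_i\le2^p$. This message has $O(p^2)$ bits, so Lemma 3 applies for large $p_0$.

For $k$ in epoch $p$, the user computes $\hat z(k)$ from that message. Since $\|A\|\le e^{2\eta}$,

$$\mathbb E|z(k)-\hat z(k)|^2\le np^2e^{4\eta k}e^{-\kappa k/8}\to0.$$

Thus (3) holds as before. For the eavesdropper, choose $i$ with $\sqrt k\le t_i<2\sqrt k$. The sum in condition 2 of Lemma 6 is $O(e^{-\kappa\sqrt k/4})$, and $(k-t_i)/k\to1$. The lemma gives (4) with $\beta=1$. ∎

## 5. Examples

**Packet drops.** Suppose that receiver $i$ gets a real-valued packet with probability $p_i$, and an erasure otherwise. If the last $t$ packets are lost, the last $t+1$ process noises are independent of the user's data. So for the matrix $F=gA$, every mechanism satisfies

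$$\mathbb EP_1(k)\succeq\sum_{t<k}(1-p_1)^tF^tQ(F^t)^\top.$$

Trackability therefore requires

$$(1-p_1)g^2\rho^2<1.\tag{11}$$

Conversely, under (11) it suffices to send the state, through a Borel injection if the packet has fewer coordinates, and to predict from the last packet received. Since (11) is strict, Assumption 1 holds whenever the user can track the plant at all.

If $p_2\ge p_1$, the eavesdropper can simulate the user's channel, so (5) holds. If $p_1>p_2$, a fair choice between two packets gives $I(V;\hat y_i)=p_i\log2$, so (5) fails. Theorem 1 thus yields the condition $p_1>p_2$ of Tsiamis et al. (2017), for all mechanisms and with the guarantee (4).

No public seed is needed here. Apply the theorem with real inputs only, and let the sensor draw $S$ and encode $(S,u(k))$ in each packet. The eavesdropper learns no more than before. A user who has received nothing estimates zero, at an additional cost $(1-p_1)^k\mathbb E|x(k)|^2\to0$.

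**Noisy packets.** Let $u(k)\in\mathbb R^n$, with no power constraint. With probability $p_i$, receiver $i$ gets $u(k)$ plus $\mathcal N(0,\sigma_i^2I)$ noise, where $\sigma_i\ge0$. Otherwise it gets an erasure. For this model, no borderline case remains.

**Corollary 8.** *For noisy packets, with a public seed allowed, perfect expected secrecy is achievable if and only if*

$$(1-p_1)\rho^2<1\qquad\text{and}\qquad\big(p_1>p_2\ \text{ or }\ \sigma_1<\sigma_2\big).$$

*In that case, exponential secrecy of some positive order is also achievable.*

**Proof.** By the argument above, trackability is again equivalent to (11). So the first condition is necessary, and it implies both Assumption 1 and $p_1>0$. If $p_2\ge p_1$ and $\sigma_2\le\sigma_1$, the eavesdropper can simulate the user's channel, and Theorem 1(a) applies.

Otherwise, let $u=(aZ,0,\dots,0)$ with $Z$ standard normal. Let $X$ be the normalized Hermite polynomial of degree $d\ge1$ in $Z$. Mehler's formula gives

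$$\operatorname{Var}\mathbb E[X\mid\hat y_i]=p_i\Big(\frac{a^2}{a^2+\sigma_i^2}\Big)^d.$$

If $p_1>p_2$, take $d=1$ and $a$ large. If $\sigma_1<\sigma_2$, take $a=1$ and $d$ large. In both cases the user estimates $X$ strictly better. By Lemma 2, $W_2$ is not less noisy than $W_1$, and Theorem 1(b) applies. ∎

**One-bit packets.** Let the user's channel flip each bit with probability $q<1/2$. Let the eavesdropper receive each bit intact with probability $p_2$, and an erasure otherwise. Then (5) holds exactly when $p_2\ge(1-2q)^2$, while the eavesdropper can simulate the user's channel exactly when $p_2\ge1-2q$ (Nair, 2010).

Take $q=0.1$ and a plant satisfying Assumption 1. Secrecy is achievable exactly when $p_2<0.64$. At $p_2=0.6$ it is achievable, although the eavesdropper's capacity exceeds the user's, which is about $0.531$ bits. At $p_2=0.7$ it is impossible, although the eavesdropper cannot simulate the user's channel. So neither a comparison of capacities nor degradedness is the correct generalization of $p_1>p_2$.

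## 6. Conclusion

For memoryless channels with public randomness and a positive tracking margin, the less noisy order decides whether perfect expected secrecy is achievable. Whenever it is, the eavesdropper's realized error can also be made to diverge exponentially, almost surely. For general channels, we have not settled the borderline $g_c=1$, the best order $\beta$ outside the range of Theorem 7, or whether the public seed can always be removed. The mechanisms are existence results, and we have not optimized their complexity or the user's error bound.

## References

Csiszár, I. and Körner, J. (1978). Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 24(3).

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 52(4).

Hu, Z., Liu, J.J.R., Shang, J., and Shu, Z. (2026). Privacy-aware state estimation: From coarse to precise privacy protection. arXiv:2606.29412.

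Impicciatore, A. et al. (2022). Secure state estimation over Markov wireless communication channels. arXiv:2209.05146.

Kennedy, J.M., Ford, J.J., Quevedo, D.E., and Dressler, F. (2024). Innovation-based remote state estimation secrecy with no acknowledgments. *IEEE Trans. Autom. Control*. arXiv:2212.08234.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

Leong, A.S., Quevedo, D.E., Dolz, D., and Dey, S. (2019). Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. *IEEE Trans. Autom. Control*. See also arXiv:1702.02785.

Li, H., Lai, L., and Zhang, W. (2011). Communication requirement for reliable and secure state estimation and control in smart grid. *IEEE Trans. Smart Grid*, 2(3).

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*. arXiv:1609.06877.

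Nair, C. (2010). Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory*, 56(9).

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer. arXiv:1508.06025.

Sahai, A. and Mitter, S. (2006). Source coding and channel requirements for unstable processes. arXiv:cs/0610143.

Tsiamis, A., Gatsis, K., and Pappas, G.J. (2017). State estimation with secrecy against eavesdroppers. *IFAC World Congress*. arXiv:1612.04942.

Tsiamis, A., Gatsis, K., and Pappas, G.J. (2020). State-secrecy codes for networked linear systems. *IEEE Trans. Autom. Control*. arXiv:1709.04530.

van Dijk, M. (1997). On a special class of broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 43(2).

Wiese, M., Oechtering, T.J., Johansson, K.H., Papadimitratos, P., Sandberg, H., and Skoglund, M. (2019). Secure estimation and zero-error secrecy capacity. *IEEE Trans. Autom. Control*. arXiv:1612.05552.

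Wyner, A.D. (1975). The wire-tap channel. *Bell Syst. Tech. J.*, 54(8).

## Appendix A. Proof of results

### Proof of Lemma 2

Let $V$ be binary, with $V$ and the inputs jointly independent of the channel noise. For $0\le s<k$, put

$$O_s=\big(\hat y_2(0),\dots,\hat y_2(s-1),\hat y_1(s+1),\dots,\hat y_1(k-1)\big).$$

Given $O_s$, the chain $V\to u(s)\to\hat y_i(s)$ is Markov with channel $W_i$. Apply (5) conditionally on $O_s$ and add $I(V;O_s)$ to both sides. This gives

$$I(V;O_s,\hat y_1(s))\le I(V;O_s,\hat y_2(s)).$$

Chaining these inequalities over $s$ gives $I(V;Y_1)\le I(V;Y_2)$.

Suppose first that $X$ is bounded. For small $\epsilon$, draw $V=\pm1$ with conditional probabilities $(1\pm\epsilon X)/2$. A sign with mean $a$ has entropy $\log2-a^2/2+O(a^4)$. Therefore

$$I(V;Y_i)=\tfrac12\epsilon^2\operatorname{Var}\mathbb E[X\mid Y_i]+O(\epsilon^4).$$

Letting $\epsilon\to0$ gives $\operatorname{Var}\mathbb E[X\mid Y_1]\le\operatorname{Var}\mathbb E[X\mid Y_2]$, which is equivalent to the claim. The general case follows by truncation, since conditional expectation is a contraction in $L^2$. ∎

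### Proof of Lemma 3

Take $(V,u)$ violating (5). Write $I_i=I(V;\hat y_i)$ and $\Delta=(I_1-I_2)/6>0$. By drawing $u$ privately from its conditional law, the sensor obtains memoryless channels with input $V$. Let $\mu_i$ be their output laws and $\iota_i$ their information densities.

Under the joint law, $\iota_i$ is bounded above and $\mathbb Ee^{-\iota_i}\le1$. By Chernoff's bound, its sum $\iota_i^T$ over $T$ slots differs from $TI_i$ by at least $T\Delta$ with exponentially small probability.

For each of at most $e^{T\Delta}$ messages, draw $\Theta=\lceil e^{T(I_2+2\Delta)}\rceil$ codewords with i.i.d. entries distributed as $V$. The sensor sends one of them, chosen uniformly.

The user looks for a unique codeword with $\iota_1^T>T(I_1-\Delta)$. The true codeword fails this test with exponentially small probability. Each other codeword passes with probability at most $e^{-T(I_1-\Delta)}$. Together, the other codewords contribute at most $2e^{-2T\Delta}$ to the mean error probability.

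Given a message, the eavesdropper's output density relative to $\mu_2^{\otimes T}$ is an average of $\Theta$ terms $e^{\iota_2^T}$. At each output, these terms are i.i.d. over the codebook and have mean one. Split each term according to whether $\iota_2^T>T(I_2+\Delta)$, and consider the mean $L^1$ distance of the density from one.

The large parts contribute at most $2\,\mathbb P(\iota_2^T>T(I_2+\Delta))$, computed under the joint law. Each small part has variance at most $e^{T(I_2+\Delta)}$. So the small parts contribute at most $(e^{T(I_2+\Delta)}/\Theta)^{1/2}\le e^{-T\Delta/2}$.

The sum of the error probability and the total variation distance thus has exponentially small mean. Fix a codebook that does no worse than the mean, and take $\kappa$ small. ∎

### Proof of Lemma 4

We embed the symbols in the noise of a simulated plant. This noise must be exactly Gaussian, which the following lemma allows.

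**Lemma 9.** *For every integer $K\ge2$, there are jointly distributed standard normal variables $\gamma_1,\dots,\gamma_K$ such that, almost surely,*

$$1/K\le|\gamma_m-\gamma_{m'}|\le4+2\log(2K)\qquad\text{for all }m\ne m'.$$

**Proof.** Let $\phi$ be the standard normal density, and put

$$a=2+\log(2K),\qquad(\mathcal Tf)(t)=\sum_{i=1}^{K-1}f(t+1+i/K).$$

For $t\ge a-2$ we have $\mathcal T\phi(t)\le Ke^{-t}\phi(t)\le\phi(t)/2$. Define $f=\sum_{j\ge0}(-\mathcal T)^j\phi$ on $(a,\infty)$, and $f=0$ elsewhere. The series alternates with geometrically decreasing terms, so $0\le f\le\phi$. The function $f+\mathcal Tf$ equals $\phi$ on $(a,\infty)$, is at most $\phi/2$ on $(a-2,a]$, and vanishes elsewhere.

Subtract $f+\mathcal Tf$ and its reflection from $\phi$. The remainder $\psi$ satisfies $0\le\psi\le\phi$ and is supported in $[-a,a]$. It equals $\phi$ on $[-\log4,\log4]$, so its mass $\pi_0$ exceeds $1/2$. The density $\psi/\pi_0$ is therefore below one, and its quantile function $q$ satisfies $|q(s)-q(s')|\ge|s-s'|$.

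Now draw a set of $K$ points as follows.

- With weight $Kf(t)\,dt$, take $\{t\}\cup\{t-1-i/K:1\le i<K\}$. With the same weight, take its reflection.
- With weight $\pi_0$, take $\{q((i+U)/K):0\le i<K\}$, where $U$ is uniform on $(0,1)$.

The weights sum to one, because $\int(f+\mathcal Tf)=K\int f$. Every such set has the required separation and diameter. A uniformly chosen point of the random set has density $\phi$. Listing the points in uniformly random order proves the lemma. ∎

Put $F=e^{6\eta}A$ and $N'=N-1$, and choose $\sigma>0$ with $Q\succeq\sigma^2I$. For each frame, and each coordinate of each block $l\ge1$, the seed contains an independent vector from Lemma 9 with $K=K_l$. The entries of $m_l(j)$ select one component from each of these vectors. Together with public standard normal entries for block $0$, the selected components form a vector $\gamma(j)\in\mathbb R^n$.

The sensor simulates $\xi(s+1)=F\xi(s)+\omega(s)$ with

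$$\omega(jN')=\sigma\gamma(j)+\omega^\circ(j),\qquad\omega^\circ(j)\sim\mathcal N(0,Q-\sigma^2I).$$

The variables $\omega^\circ(j)$, the remaining noises $\omega(s)$, and $\xi(0)$ are independent parts of the seed. For every fixed symbol sequence, $\xi$ has exactly the law of the trackable plant.

The sensor runs that plant's tracking mechanism, with independent randomness, at one step per data slot. After $j$ frames, the user has a prediction of $\xi(jN')$. Its mean square error is bounded uniformly in $j$ and in the symbols.

Given the seed, block $l$ of $\xi(jN')$ is a known function of $m_l(0),\dots,m_l(j-1)$. The user chooses the string whose value is nearest to the prediction. If two strings first differ in frame $j-d$, their values differ by

$$\sigma F_l^{dN'-1}\Big(\Delta_0+\sum_{i=1}^{d-1}F_l^{-iN'}\Delta_i\Big),$$

where $|\Delta_0|\ge1/K_l$ and $|\Delta_i|\le\sqrt n\,(4+2\log(2K_l))$.

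The singular values of $F_l$ are at least $a_l=r_le^{5\eta}$, and $K_l\log K_l=o(a_l^{N'})$ as $N\to\infty$. For large $N$, the norm of the difference is therefore at least

$$\frac{\sigma a_l^{dN'-1}}{2K_l}\ge\frac{\sigma}{2a_lK_l}\,K_l^d.$$

If $D_l(j)=d\ge1$, the prediction error is at least half of this quantity. Chebyshev's inequality and a sum over depths give (6). ∎

### Proof of Lemma 5

By (7), the $\nu(k)$ have bounded fourth moments. The stable block of $\chi$ thus has bounded second moment, and the user estimates it by zero. Fix a block $l\ge1$ and drop its index. Put

$$L=N+1,\qquad s=re^\eta,\qquad H=\lceil(re^{3\eta})^N\rceil,\qquad\epsilon_N=s^L/H\le se^{-2\eta N}.$$

*Encoder.* Let $q(0)=0$. For $i\ge1$, let $\delta(i)$ be an integer vector nearest to $\chi(iL)-A^Lq(i-1)$, and set $q(i)=A^Lq(i-1)+\delta(i)$. Then $|\chi(iL)-q(i)|\le\sqrt n/2$.

Write $\delta(i)$ as a sum of $\ell_i=\max\{1,\lceil|\delta(i)|_\infty/H\rceil\}$ integer vectors with entries in $[-H,H]$. We call these vectors pieces. The dynamics give

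$$\ell_i-1\le\frac{|\delta(i)|}{H}\le\epsilon_N\Big(\sqrt n+\sum_{k=(i-1)L}^{iL-1}|\nu(k)|\Big).\tag{12}$$

At time $iL$, the pieces join a first-in, first-out queue, and the last one is marked. Each frame carries one piece, or an idle symbol if the queue is empty. Including the side bit, this requires at most $2\big(2(2H+1)^{n_l}+1\big)$ symbols. For large $N$, this is at most $K^{n_l}$.

*Queueing delay.* Let $f(i)$ be the end time of the frame that carries the last piece of $\delta(i)$, with $f(0)=0$. Then

$$f(i)\le\max\{f(i-1),\,iL+N\}+N\ell_i.$$

Iterating, and using $L=N+1$, gives

$$f(i)-iL\le L+N+\max_{1\le a\le i}\Big\{N\sum_{i'=i-a+1}^{i}(\ell_{i'}-1)-a\Big\}.$$

Put $\theta=4\log(\rho e^{2\eta})$ and $\epsilon'=2\theta N\epsilon_N$. Take $N$ so large that $\epsilon'\le1$ and $\epsilon'(\sqrt n+bL)\le\theta$. By (7), (12) and Jensen's inequality,

$$\mathbb E\exp\Big(2\theta N\sum_{i'=i-a+1}^{i}(\ell_{i'}-1)\Big)\le e^{\epsilon'a\sqrt n}\big(ce^{baL}\big)^{\epsilon'}\le ce^{\theta a}.$$

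Bounding the maximum of the exponentials by their sum gives

$$\mathbb Ee^{2\theta(f(i)-iL)}\le c\sum_{a\ge1}e^{-\theta a}\le c.$$

Let $\tau(j)$ be the number of vectors $\delta(i)$ sent completely in the first $j$ frames. Put $\Lambda(j)=jN-\tau(j)L\ge0$. The event $\tau(j)=i$ implies $f(i+1)>jN$, so its probability is at most $ce^{-2\theta(jN-iL)}$. Summing over $i\le jN/L$ gives

$$\sup_j\mathbb Ee^{\theta\Lambda(j)}<\infty.\tag{13}$$

*Decoder.* At time $k$, the user decodes the first $j=\lfloor k/N\rfloor$ frames, treating unused symbols as idle. Each decoded piece receives an index $i$, equal to one plus the number of marked pieces before it. The prediction $\hat\chi(k)$ is the sum of $A^{k-iL}$ times each piece, over all pieces with $iL\le k$.

Suppose that $D(j)=d$. Put $\tau=\tau(j-d)$ and $Y=k-\tau L$, so that

$$Y\le(d+1)N+\Lambda(j-d).$$

The pieces with index at most $\tau$ are correct, and they contribute $A^Yq(\tau)$. All other decoded pieces lie in frames that start at or after time $\tau L$. There are at most $Y$ of them, and each contributes at most $\sqrt nHs^Y$ in norm. Hence

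$$|\chi(k)-\hat\chi(k)|\le cs^Y\Big(1+Y+\sum_{t=1}^Y|\nu(k-t)|\Big)\le c(re^{2\eta})^YZ_k,$$

where $Z_k=1+\sum_{t=1}^ke^{-\eta t}|\nu(k-t)|$ has bounded fourth moment.

Conditioning on $\chi$ and the side bits fixes the symbols, $\Lambda$ and $Z_k$. So (6) gives

$$\mathbb E|\chi(k)-\hat\chi(k)|^2\le c\sum_{d=0}^jK^{-2d}(re^{2\eta})^{2dN}\,\mathbb E\big[(re^{2\eta})^{2\Lambda(j-d)}Z_k^2\big].$$

By (13) and the Cauchy–Schwarz inequality, the expectations on the right are uniformly bounded. The sum is therefore at most $c\sum_{d\ge0}e^{-4\eta Nd}<\infty$. ∎

### Proof of Lemma 6

Fix a large $k$ and $i=i(k)$. Put $g=h^\top A^{k-t_i}$, which is nonzero because $\lambda(h)>1$. Consider the event

$$\mathcal E_k=\big\{|h^\top x(k)-\zeta(k)|\le|g|/M_i\big\}.$$

For each wiretap codeword that carries $B_i$, replace the eavesdropper's outputs by an independent sample, as in Lemma 3. Given all keys, these outputs are independent of the plant, the seed and the outputs in other slots, and their law depends only on that codeword's message. By condition 2, the replacements change $\mathbb P(\mathcal E_k)$ by $O(k^{-2})$.

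Let $a=w(t_i-1)+B_i$. Let $\Omega$ collect all the underlying independent variables other than $w(t_i-1)$ and $B_i$. By condition 1, the eavesdropper's modified data up to time $k$ are a function of $(a,\Omega)$. By (8), so is $x(k)+A^{k-t_i}B_i$.

For fixed $(a,\Omega)$, the event $\mathcal E_k$ therefore confines $gB_i$ to an interval of length $2|g|/M_i$. Some entry of $g$ has modulus at least $|g|/\sqrt n$. Counting along that coordinate, at most a fraction $(2\sqrt n+1)/M_i$ of the possible keys satisfy this constraint.

The pair $(a,B_i)$ is independent of $\Omega$. Its joint density at $(a,B)$ is $M_i^{-n}\phi_Q(a-B)$, where $\phi_Q$ is the $\mathcal N(0,Q)$ density. Since $M_i\ge k^2$,

$$\mathbb P(\mathcal E_k)\le O(k^{-2})+\frac{2\sqrt n+1}{M_i}\int\sup_{B\in[0,1]^n}\phi_Q(a-B)\,da=O(k^{-2}).$$

By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_k$ occur. Since $M_i\le k^4$, condition 3 gives $\liminf_k(|g|/M_i)^{1/k}\ge\lambda(h)^\beta$. This proves the first inequality in (4).

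For the second, take $\zeta(k)=\mathbb E[h^\top x(k)\mid\mathcal F_2(k-1)]$. The conditional probabilities $\mathbb P(\mathcal E_k\mid\mathcal F_2(k-1))$ have summable expectations, so they tend to zero almost surely. Hence, almost surely, $h^\top P_2(k)h\ge|g|^2/(2M_i^2)$ for all large $k$. ∎
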